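# Exact expansion around two dimensions for the persistence exponent of the diffusion equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution of the $d$-dimensional diffusion equation with Gaussian white noise as initial condition keeps its sign at a given point with a probability decaying as $t^{-\theta(d)}$. The only known value is $\theta(2)=3/16$. We prove that $\theta(d)$ is real-analytic for $d>0$, and we express every Taylor coefficient at $d=2$ as a finite sum of absolutely convergent integrals of elementary functions. The series converges near $d=2$, and its Mittag-Leffler sum equals $\theta(d)$ for every $d>0$, including $d=1$ and $d=3$. We evaluate the first coefficient in closed form: $\theta'(2)=(6G-1)/(8\pi^2)$, where $G$ is Catalan's constant.

---

The diffusion equation $\partial_t\phi=\Delta\phi$, started from Gaussian white noise in $\mathbb R^d$, is a basic example of a linear system with a nontrivial persistence exponent [1,2]. The probability that $\phi(\mathbf 0,\cdot)$ has no zero in $[1,t]$ is $t^{-\theta(d)+o(1)}$. In logarithmic time, the normalised field is a centred Gaussian stationary process (GSP) $Y_d$ with covariance $c_d(T)=[\operatorname{sech}(T/2)]^{d/2}$, and
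$$
\theta(d)=-\lim_{T\to\infty}\frac1T\ln P_T(d),\qquad P_T(d)=\mathbb P(Y_d>0\text{ on }[0,T]).\tag{1}
$$
The limit exists for every real $d>0$. It also governs the probability that a Gaussian polynomial with coefficient variances $i^{d/2-1}$ has no root in $[0,1]$ [3].

Poplavskyi and Schehr [4] found $\theta(2)=3/16$. They related $Y_2$ to truncated orthogonal matrices and to the Ising chain solved in [5]. A rigorous derivation is given by FitzGerald, Tribe and Zaboronski [6], and Dornic and Conte [7] have expressed the whole function $P_T(2)$ through Painlevé VI. These works use a Pfaffian structure that is special to $d=2$.

In other dimensions, $\theta(d)$ is known to be continuous, with $\theta(d)/d$ nonincreasing and $\theta(d)/\sqrt d$ nondecreasing [3,8]. Quantitative information has come from simulations [9], approximation schemes [2,10], and formal expansions around Markov processes [11], which here means around $d=0$ [12]. In this Letter we show that the solvable point $d=2$ supports a convergent perturbation theory, explicit to all orders, which determines $\theta(d)$ in every dimension.

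*Main results.* Set
$$
c(t)=\operatorname{sech}\frac t2,\qquad b(t)=\tanh\frac t2,\qquad h(t)=\frac{d}{dt}(t\coth t).
$$
The expansion is built from the symmetric functions
$$
M(z_1,\dots,z_{2n})=\Big(\frac4\pi\Big)^n\,\frac{\operatorname{Pf}\,[h(z_j-z_i)]_{i,j}}{\prod_{i<j}b(z_j-z_i)},\qquad M(\emptyset)=1.\tag{2}
$$
Their Wick-ordered versions are
$$
W(z_1,\dots,z_{2n})=\sum_{\mathfrak m}(-1)^{|\mathfrak m|}\,M(z_l:\ l\text{ unpaired})\prod_{\{i,j\}\in\mathfrak m}c(z_i-z_j),\tag{3}
$$
where $\mathfrak m$ runs over all collections of disjoint pairs of indices, including the empty one. We group the arguments into pairs $x_j\pm\tau_j/2$ and take the connected part,
$$
U_n(x,\tau)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{A\in\mathcal P}W\big(x_j\pm\tfrac12\tau_j:\ j\in A\big),\tag{4}
$$
where $\mathcal P$ runs over the set partitions of $\{1,\dots,n\}$. Finally, with $x_1=0$, define
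$$
\mathcal I_n[u]=\frac1{(16\pi^2)^n}\sum_{\nu\in\{0,1\}^n}\int_{\mathbb R^{n-1}}dx_2\cdots dx_n\int_{\mathbb R^n}d\tau\;U_n\Big(x,\tau+\frac{3\pi i}2\nu\Big)\prod_{j=1}^nu\Big(\tau_j-\frac{\pi i}2\nu_j\Big).\tag{5}
$$
We prove the following statements.

**(I)** *The function $\theta$ is real-analytic on $(0,\infty)$.*

**(II)** *Write $\theta(2+\varepsilon)=\frac3{16}+\sum_{n\ge1}\theta_n\varepsilon^n$, and let $[\varepsilon^n]$ denote the coefficient of $\varepsilon^n$. For every $n\geq1$,*
$$
\theta_n=-[\varepsilon^n]\sum_{r=1}^n\frac{\mathcal I_r[u_\varepsilon]}{r!},\qquad u_\varepsilon(\tau)=c(\tau)\sum_{p\ge1}\frac1{p!}\Big(-\frac\varepsilon2\ln\cosh\frac\tau2\Big)^p.\tag{6}
$$
*All singularities on the integration contours are removable, and all the integrals converge absolutely.*

**(III)** *With $G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$,*
$$
\theta_1=\frac{6G-1}{8\pi^2}\approx0.05694.\tag{7}
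$$

Mittag-Leffler's method sums the Taylor series of an analytic function along every segment from the expansion point on which the function continues analytically [13]. Hence (I) and (II) give, **for every $d>0$**,
$$
\theta(d)=\frac3{16}+\lim_{\delta\downarrow0}\sum_{n\ge1}\frac{\theta_n\,(d-2)^n}{\Gamma(1+\delta n)}.\tag{8}
$$
For comparison, simulations give $\theta(1)\approx0.12$ and $\theta(3)\approx0.24$ [9]. The corresponding chords from $d=2$ have slopes of about $0.07$ and $0.05$, on either side of (7).

*Complex dimension.* Changing $d$ by $\varepsilon$ multiplies the spectral density by roughly $|k|^{\varepsilon/2}$. This is never a uniformly small perturbation. For imaginary $\varepsilon$ its phase winds without bound, so the Gaussian weight cannot be continued directly.

We continue the Rice series instead, one configuration of zeros at a time. Near a cluster of about $\mu$ zeros, the slopes of the process at those zeros are carried by frequencies of order $\mu$. On these frequencies the multiplier is close to the number $\mu^{\varepsilon/2}$, which can be absorbed by rescaling the slopes. This gives $|P_N(d)|\le e^{CN}$ in a complex neighbourhood that does not depend on $N$.

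For real $d$, log-concavity shows that $P_{N+1}/P_N$ converges exponentially fast. Together, these two facts exclude complex zeros of $P_N$ near the real axis, and (I) follows. The proofs are in Sections 1–4 of the Supplementary Material.

*The persistent field.* At $d=2$, conditioning on a zero is the same as multiplying by a fixed function:
$$
\big(Y_2\mid Y_2(t)=0\big)\overset{\rm law}=b(\cdot-t)\,Y_2.\tag{9}
$$
This identity comes from the work of Peres and Virág and of Matsumoto and Shirai [14], and is used in this form in [4]. We combine it with Gaussian integration by parts to obtain a closed equation for the moments of $Y_2$ conditioned to stay positive.

On the whole line, the solution is (2). It has the form of the Hafnian–Pfaffian identity of [15] for the unconditioned moments, with $bc$ replaced by $4h/\pi$. Expanding $\ln P_N$ in the change of covariance $u_\varepsilon=c_{2+\varepsilon}-c$ then gives (II) and (III). The proofs are in Sections 5–7.

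In summary, Eqs. (2)–(8) give an exact representation of the diffusion persistence exponent in every dimension. It is not a closed form for $\theta(1)$ or $\theta(3)$: we have not evaluated the integrals beyond first order, and we have no numerical bound on the radius of convergence. It would be interesting to know whether that radius exceeds $1$, and whether all the $\theta_n$ reduce to polylogarithmic constants.

---

# Supplementary Material

We write $\hat f(k)=\int f(t)e^{-ikt}dt$, $D=-i\,d/dt$ and $\langle k\rangle=(1+|k|^2)^{1/2}$. Real dimensions lie in an arbitrary fixed compact interval $J\subset(0,\infty)$ with $2$ in its interior.

Positive constants $C,\gamma$ may change from line to line. They may depend on $J$ and on the order of a moment or derivative. They never depend on the length of the time interval, or on the number or positions of prescribed zeros.

The spectral density of $Y_d$ is
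$$
S_d(k)=\hat c_d(k)=2^{d/2}\,\Gamma(\tfrac d4+ik)\Gamma(\tfrac d4-ik)/\Gamma(\tfrac d2),
$$
so that $S_2=2\pi/\cosh\pi k$. Stirling's formula gives
$$
S_d(k)\asymp\langle k\rangle^{d/2-1}e^{-\pi|k|},\qquad\partial_d\ln S_d=\tfrac12\ln\langle k\rangle+O(1),\qquad\partial_k\ln S_d=O(1).\tag{S1}
$$
The last two estimates also hold for $d$ and $k$ in thin complex neighbourhoods of $J$ and $\mathbb R$.

## 1) The Rice series for a complex covariance

Let $Y$ be a centred Gaussian process with smooth paths, whose values and derivatives at distinct times are nondegenerate. Let $Z_T$ count its zeros in $[0,T]$. By Rice's formula [16], the $n$th factorial moment of $Z_T$ is the integral over $[0,T]^n$ of
$$
\rho_n=(2\pi)^{-n/2}(\det\Sigma)^{-1/2}\,\Phi(\Omega),\qquad\Phi(\Omega)=\mathbb E\prod_j|\xi_j|,\quad\xi\sim N(0,\Omega).\tag{S2}
$$
Here $\Sigma$ is the covariance of the $Y(t_j)$. The Schur complement $\Omega$ is the covariance of the $Y'(t_j)$ given the $Y(t_j)$. If $\mathbb E\,2^{Z_T}<\infty$, inclusion–exclusion gives
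$$
P_T=\frac12\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{[0,T]^n}\rho_n.\tag{S3}
$$
The Gaussian integral $\Phi$ is holomorphic on the complex symmetric matrices with positive definite real part. It satisfies $\Phi(A\Omega A)=\det A\cdot\Phi(\Omega)$ for positive diagonal $A$.

**Lemma 1.** *For $Y_d$ with $d\in J$, one has $\mathbb E\,5^{Z_T}\le e^{C(T+1)}$.*

*Proof.* We use Jensen's formula, as in [17]. The paths are holomorphic in $|\operatorname{Im}z|<\pi/2$. Put $Y_x^*=\max_{|z-x|\le1/2}|Y(z)|$. The number of zeros within distance $r$ of $x$ is at most $\ln(Y_x^*/|Y(x)|)/\ln(1/2r)$. For a sufficiently small fixed $r$, therefore,
$$
5^{Z_T}\le\prod_{x\in r\mathbb Z\cap[0,T]}\big(Y_x^*/|Y(x)|\big)^{1/4}.
$$
By Cauchy–Schwarz it suffices to bound $\mathbb E\prod|Y(x)|^{-1/2}$ and $\mathbb E\prod(Y_x^*)^{1/2}$.

The sampled sequence has a continuous positive spectral density, so its covariance matrices have spectrum in $[1/C,C]$. Comparing its density with a product Gaussian density bounds the first expectation by $e^{C(T+1)}$.

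For the second, the mean value inequality gives $\sum(Y_x^*)^2\le CQ$, where $Q$ is the integral of $|Y|^2$ over $[-1,T+1]+i[-1,1]$. By (S1), $Q$ is a quadratic form in white noise with norm at most $C$ and trace at most $C(T+1)$. Thus $\mathbb Ee^{\gamma Q}\le e^{C(T+1)}$ for small $\gamma$, which suffices. ∎

Fix a real $d\in J$ and distinct times $t_1,\dots,t_n$. In the Gaussian Hilbert space of $Y=Y_d$, put
$$
E_1=\operatorname{span}\{Y(t_j)\},\qquad E_2=\operatorname{span}\{Y(t_j),Y'(t_j)\},\qquad F=E_2\ominus E_1.
$$
Let $y_j$ be the projection of $Y'(t_j)$ onto $F$. Any other smooth symmetric kernel, possibly complex, defines a bilinear form on $E_2$. Let $V$ be the operator that represents this form in the inner product of $Y_d$.

**Lemma 2.** *Let $R=R_1\oplus R_2$ act on the complexification of $E_1\oplus F$, with $|\det R_1|=1$ and $R_2y_j=e^{-i\alpha_j}y_j$ for real $\alpha_j$. Suppose $\|R^{\mathsf T}VR-1\|\le1/5$. Then the new kernel has $\det\Sigma\ne0$, the matrix $\tilde\Omega=(e^{-i\alpha_i}\Omega_{ij}e^{-i\alpha_j})$ has positive definite real part, and*
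$$
(2\pi)^{-n/2}|\det\Sigma|^{-1/2}|\Phi(\tilde\Omega)|\le2^n\rho_{n,d},
$$
*where the subscript $d$ refers to $Y_d$.*

*Proof.* The $E_1$ block of $R^{\mathsf T}VR$ and its Schur complement are both within $1/4$ of the identity. Hence $|\det\Sigma|\ge(3/4)^n\det\Sigma_d$, and $\tilde\Omega=\Omega_d^{1/2}(1+X)\Omega_d^{1/2}$ with $\|X\|\le1/4$. In particular $\operatorname{Re}\tilde\Omega^{-1}\ge\frac23\Omega_d^{-1}$. Rescaling the integration variable gives $|\Phi(\tilde\Omega)|\le(4/3)^{n/2}(3/2)^n\Phi(\Omega_d)$. ∎

When this bound holds for all configurations, Lemma 1 bounds the $n$th term of (S3) by $2^{-n}e^{C(T+1)}$.

Call a kernel *tame* if, relative to $Y_2$, it satisfies $\|V-1\|\le1/5$ for every configuration. For tame kernels, (S3) defines a number $P_T$ with $|P_T|\le e^{C(T+1)}$, which is the persistence probability when the kernel is real. By dominated convergence, $P_T$ is holomorphic along holomorphic families of tame kernels. It is also continuous under pointwise convergence of tame kernels and their derivatives.

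## 2) Continuation to complex dimension

Identify $Y_d(t)$ with $e^{ikt}\in L^2(S_d\,dk/2\pi)$, and let $\Lambda$ be multiplication by $\frac12\ln\langle k\rangle$. The following estimate is the main step.

**Lemma 3.** *For any distinct real $t_1,\dots,t_n$ there are real numbers $\ell_1,\dots,\ell_n$, independent of $d$, with the following property. For $d\in J$ and $\psi=\sum_j(\alpha_jY(t_j)+\beta_jY'(t_j))\in E_2$,*
$$
\operatorname{dist}\Big(\Lambda\psi-\sum_j\ell_j\beta_jY'(t_j),\;E_1\Big)\le C\|\psi\|.\tag{S4}
$$

*Proof. Dual formulation.* Put $\sigma=(2-d)/4$, and let $\|\cdot\|_\sigma$ be the norm of the Sobolev space $H^\sigma(\mathbb R)$. Let $\mathcal A^\sigma$ consist of the functions that are holomorphic in $|\operatorname{Im}z|<\pi/2$, real on $\mathbb R$, and bounded in $H^\sigma$ on horizontal lines. Write $f_\flat(x)=f(x-i\pi/2)$. These boundary values are exactly the $v\in H^\sigma$ that satisfy
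$$
\hat v(-k)=e^{-\pi k}\,\overline{\hat v(k)}.\tag{S5}
$$
By (S1), $\mathcal A^\sigma$ is the Cameron–Martin space of $Y_d$, with norm comparable to $\|f_\flat\|_\sigma$. The operator $\Lambda$ acts on it as $\frac12\ln\langle D\rangle$.

Set
$$
B(z)=\prod_jb(z-t_j),\qquad m(x)=\sum_j\operatorname{sech}(x-t_j),\qquad\mu=1+m.
$$
Then $B_\flat=e^{i\varphi}$ with $\varphi'=m$. Moreover $|m'|\le m$ and $|m^{(p)}|\le C_pm$, so $\ln\mu$ is $1$-Lipschitz. Define
$$
\ell(z)=\frac1{2\sqrt\pi}\int e^{-(z-y)^2}\ln\mu(y)\,dy,\qquad\ell_j=\ell(t_j).
$$
By duality, (S4) follows from this claim: if $f\in\mathcal A^\sigma$ vanishes at all the $t_j$, then some $g\in\mathcal A^{\sigma-1}$ with double zeros at all the $t_j$ satisfies
$$
\|(\Lambda f-\ell f-g)_\flat\|_\sigma\le C\|f_\flat\|_\sigma.\tag{S6}
$$
Indeed, $\psi$ acts as a functional that annihilates $g$ and takes the value $\sum\ell_j\beta_jf'(t_j)$ on $\ell f$.

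*Localisation.* For $x\in\mathbb Z$, put $\mu_x=\mu(x)$ and $\omega_x(z)=e^{-(z-x)^2}$. Choose translates $\zeta_x$ of one smooth real function, supported in $[x-1,x+1]$, with $\sum\zeta_x^2=1$.

We use two standard Sobolev estimates. Multiplication by the integer translates of a Schwartz function is bounded from $H^\sigma$ to $\ell^2(H^\sigma)$. Multiplying by these translates and summing is bounded in the opposite direction. Thus the numbers $a_x=\|(\omega_xf)_\flat\|_\sigma$ satisfy
$$
\sum_xa_x^2\le C\|f_\flat\|_\sigma^2,\qquad\|\zeta_xf_\flat\|_\sigma\le Ca_x.
$$
Fix an integer $q\ge\max_J|\sigma|+1$. Since $\mu(y)\le\mu_xe^{|y-x|}$, the functions $(\omega_xB^r)_\flat$ with $|r|\le2$ have $C^q$ norm at most $C\mu_x^q$. They are therefore multipliers of $H^\sigma$ and $H^{\sigma-1}$ with norm at most $C\mu_x^q$.

The operator $\Lambda-\sum\zeta_x\Lambda\zeta_x=\sum\zeta_x[\zeta_x,\Lambda]$ is bounded on $H^\sigma$. This is the usual commutator estimate, since $\Lambda$ is pseudodifferential of order at most one and $(\zeta_x)_x$ is an $\ell^2$-valued function with bounded derivatives. Also, $\ell_\flat-\frac12\sum\zeta_x^2\ln\mu_x$ and each of its derivatives are bounded uniformly in the configuration. So, up to an error allowed in (S6),
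$$
(\Lambda f-\ell f)_\flat=\sum_x\zeta_x\,\lambda_x(D)(\zeta_xf_\flat),\qquad\lambda_x(k)=\frac12\ln\frac{\langle k\rangle}{\mu_x}.\tag{S7}
$$

We need one oscillatory estimate. Let $A$ be supported in $[x-1,x+1]$, with fixed bounds on all its derivatives, and let $r\in\{1,2\}$. For every $p$,
$$
\big|\widehat{Ae^{ir\varphi}}(k)\big|\le C_p(\mu_x+|k|)^{-p}\qquad\text{if }k\notin[\mu_x/12,\,12\mu_x].\tag{S8}
$$
If $m(x)\le1$, this holds because $Ae^{ir\varphi}$ has bounded derivatives. Otherwise $r\varphi'\in[\mu_x/6,6\mu_x]$ on the support of $A$, and the higher derivatives of $\varphi$ are $O(\mu_x)$. Repeated integration by parts then gives (S8). Below we take $A=\zeta_x(\omega_x^{-2})_\flat$ or its complex conjugate.

We now split each multiplier $\lambda_x$ into three frequency ranges.

*Middle frequencies, $\mu_x/24\le k\le24\mu_x$.* Here $|\lambda_x|\le C$. This part of $\lambda_x(D)(\zeta_xf_\flat)$ has norm at most $Ca_x$.

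*Low frequencies, $k<\mu_x/24$.* Since $f$ vanishes at the zeros of $B$, the function $f^x=\omega_x^2f/B$ belongs to $\mathcal A^\sigma$. We have
$$
\|f^x_\flat\|_\sigma\le C\mu_x^qa_x,\qquad\zeta_xf_\flat=Ae^{i\varphi}f^x_\flat.
$$
Write the Fourier transform of this product as a convolution, and let $k'$ be the frequency of $f^x_\flat$. For $k'\le-(\mu_x+|k|)/48$, Eq. (S5) supplies a factor $e^{-\pi|k'|}$. For all other $k'$, the estimate (S8) applies at $k-k'$, and $\mu_x+|k-k'|\ge\gamma(\mu_x+|k|+|k'|)$. Cauchy–Schwarz gives
$$
|\widehat{\zeta_xf_\flat}(k)|\le C_p\,a_x(\mu_x+|k|)^{-p}\qquad\text{for every }p.
$$
This part also has norm at most $Ca_x$.

*High frequencies, $k>24\mu_x$.* Call this part $v_x$, so that $\|v_x\|_{\sigma-1}\le Ca_x$. Put $\tilde v_x=Ae^{-2i\varphi}v_x$. Then $\|\tilde v_x\|_{\sigma-1}\le C\mu_x^qa_x$, and (S8) gives
$$
|\hat{\tilde v}_x(k)|\le C_p\,a_x(\mu_x+|k|)^{-p}\qquad\text{for }k\le\mu_x.
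$$
Let $g^x\in\mathcal A^{\sigma-1}$ be the function whose boundary value has the same Fourier transform as $\tilde v_x$ on $k>0$. By (S5) and the last two bounds,
$$
\|g^x_\flat-\tilde v_x\|_\sigma\le C_p\,\mu_x^{-p}a_x.
$$
Consequently
$$
(B^2\omega_x^2g^x)_\flat-\zeta_xv_x=(\omega_x)_\flat\cdot(B^2\omega_x)_\flat\,(g^x_\flat-\tilde v_x)
$$
is $(\omega_x)_\flat$ times a function of $H^\sigma$ norm at most $Ca_x$.

It follows that $g=\sum_xB^2\omega_x^2g^x$ converges in $\mathcal A^{\sigma-1}$, and it has the required double zeros. Summing the three estimates over $x$ proves (S6). ∎

**Lemma 4.** *There is $\delta>0$ such that every $P_T(d)$ extends holomorphically to $\operatorname{Re}d\in\operatorname{int}J$, $|\operatorname{Im}d|<\delta$. There, $|P_T(d)|\le e^{C(T+1)}$.*

*Proof.* Write $d=d_0+iy$ and work in the Hilbert space of $Y_{d_0}$. By (S1), multiplication by $S_d/S_{d_0}$ equals $e^{iy\Lambda}+O(y)$ in operator norm.

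By Lemma 3, the off-diagonal blocks of the self-adjoint operator $\Lambda$ in the decomposition $E_1\oplus F\oplus E_2^\perp$ have norm at most $C$. Let $\Lambda_1$ and $\Lambda_F$ be its first two diagonal blocks. Duhamel's formula shows that the kernel $c_d$ is represented on $E_2$ by
$$
V=e^{iy\Lambda_1}\oplus e^{iy\Lambda_F}+O(y).
$$
Define $\mathcal L$ on $F$ by $\mathcal Ly_j=\ell_jy_j$. Lemma 3 also gives $\|\mathcal L-\Lambda_F\|\le C$, so $e^{-iy\mathcal L/2}=e^{-iy\Lambda_F/2}+O(y)$. Therefore
$$
R=e^{-iy\Lambda_1/2}\oplus e^{-iy\mathcal L/2}\quad\text{satisfies}\quad R^{\mathsf T}VR=1+O(y).
$$
Lemma 2 thus applies for $|y|<\delta$, with $\delta$ independent of the configuration.

Put $A_d=\operatorname{diag}(e^{d\ell_j/2})$. For real $d$, Eq. (S2) can be rewritten as
$$
\rho_{n,d}=(2\pi)^{-n/2}(\det\Sigma_d)^{-1/2}\,\det A_d\;\Phi(A_d^{-1}\Omega_dA_d^{-1}).
$$
By Lemma 2, the right side is holomorphic in the rectangle and has modulus at most $2^n\rho_{n,\operatorname{Re}d}$. Lemma 1 now gives uniform convergence of (S3) and the stated bound. ∎

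## 3) Decay of correlations under the conditioning

By (S1), we can fix $\eta>0$ such that $|S_d(k+iy)/S_d(k)-1|\le1/8$ for real $k$, $|y|\le\eta$ and $d\in J$.

In this section $Y$ is a real GSP with spectral density $S=S_d(1+q)$. The function $q$ is even and real on $\mathbb R$, and it is holomorphic with $|q|\le1/50$ on $|\operatorname{Im}k|\le\eta$. Then
$$
|S(k+iy)/S(k)-1|\le1/4\qquad(|y|\le\eta).\tag{S9}
$$
Write $\mathbb E_I$ for expectation conditioned on $Y>0$ throughout a compact interval $I$.

**Lemma 5.** *Let $F_1$ and $F_2$ be polynomial or Lipschitz functions of finitely many values of $Y$, at times $\le s$ and $\ge t$ respectively, where $s\le t$. With $|\cdot|_1$ the $\ell^1$ norm,*
$$
|\operatorname{Cov}_I(F_1,F_2)|\le Ce^{-\eta(t-s)}\big(\mathbb E_I|\nabla F_1|_1^2\;\mathbb E_I|\nabla F_2|_1^2\big)^{1/2}.
$$

*Proof.* We combine the Helffer–Sjöstrand formula [18] with a Combes–Thomas weight [19]. Take a finite grid $(t_i)$ containing the relevant times, with covariance matrix $\Sigma$. Replace the constraint at each grid point of $I$ by a smooth convex potential $V_i$ with bounded second derivative, and put $V_i=0$ elsewhere. Our bound will be uniform, so the lemma follows by hardening the potentials and refining the grid.

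The measure has density proportional to $e^{-H}$, where $H(y)=\frac12y\cdot\Sigma^{-1}y+\sum V_i(y_i)$. Let $\mathcal G=-\Delta+\nabla H\cdot\nabla$, a nonnegative operator. The Helffer–Sjöstrand formula states that
$$
\operatorname{Cov}(F_1,F_2)=\mathbb E[\nabla F_2\cdot v],\qquad(\mathcal G+\Sigma^{-1}+\operatorname{diag}V_i'')\,v=\nabla F_1.
$$

Put $A=\operatorname{diag}(e^{\eta t_i})$. A contour shift shows that $A\Sigma A^{-1}$ is the matrix with symbol $S(k+i\eta)$. By (S9), it equals $\Sigma^{1/2}(1+X)\Sigma^{1/2}$ with $\|X\|\le1/4$. Hence
$$
w\cdot A\Sigma^{-1}A^{-1}w\ge\tfrac23\,w\cdot\Sigma^{-1}w\qquad\text{for real }w.
$$
The matrix $A$ commutes with $\mathcal G$ and with $\operatorname{diag}V_i''$. Multiply the equation for $v$ by $A$ and pair it with $w=Av$. This gives
$$
\mathbb E[w\cdot\Sigma^{-1}w]\le\tfrac94\,\mathbb E[A\nabla F_1\cdot\Sigma A\nabla F_1]\le Ce^{2\eta s}\,\mathbb E|\nabla F_1|_1^2.
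$$
Cauchy–Schwarz applied to $\mathbb E[A^{-1}\nabla F_2\cdot w]$ finishes the proof. ∎

**Lemma 6.** *For integers $N\ge1$ and for $a>0$,*
$$
|P_{N+2}P_N-P_{N+1}^2|\le Ce^{-\gamma N}P_N^2\ln(4/P_N),\tag{S10}
$$
$$
\mathbb P\big(|\min\nolimits_{[0,N]}Y|\le a\big)\le Ca\sqrt N.\tag{S11}
$$

*Proof.* The function $v=C\sum_{x=-1}^{N+1}c_d(\cdot-x)$ is at least $1$ on $[-1,N+1]$. Its Cameron–Martin norm satisfies $\|v\|^2\le CN$. In particular $P_N>0$. A shift by $av$ changes probabilities by at most $a\|v\|$, which proves (S11).

Let $I=[0,N]$, and let $\chi_1,\chi_2$ indicate positivity on $[-1,0]$ and $[N,N+1]$. The left side of (S10) equals $P_N^2|\operatorname{Cov}_I(\chi_1,\chi_2)|$. Replace $\chi_i$ by $F_i=\min\{1,(\min Y)^+/a\}$, with the inner minimum taken over the corresponding unit interval. Lemma 5 and grid approximation give
$$
|\operatorname{Cov}_I(F_1,F_2)|\le Ca^{-2}e^{-\eta N}.
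$$

Let $A_i$ be the event of positivity on both $I$ and the $i$th unit interval. Let $\xi\sim N(0,\|v\|^2)$ be the variable dual to $v$. The Cameron–Martin formula gives
$$
\mathbb E_I|\chi_i-F_i|\le\frac{\mathbb P(Y\in A_i)-\mathbb P(Y-av\in A_i)}{P_N}\le a\,\mathbb E_I|\xi|+\frac{a^2\|v\|^2}2.
$$
Jensen's inequality applied to $e^{|\xi|/\|v\|}$ yields $\mathbb E_I|\xi|\le\|v\|\ln(4/P_N)$. Taking $a=e^{-\eta N/3}$ proves (S10). ∎

## 4) Absence of complex zeros and proof of (I)

**Lemma 7.** *Let $P_N(z)$, $N\ge1$, be holomorphic in the unit disc, with $|P_N(z)|\le e^{CN}$. Suppose that $0<P_N\le1$ and (S10) hold for real $z$. Suppose also that $P_1(0)$ and all the ratios $P_{N+1}(0)/P_N(0)$ are at least $e^{-C}$.*

*Then the $P_N$ have no zeros in a smaller disc about $0$. On that disc there is a holomorphic function $\vartheta$ such that*
$$
|\ln P_1|+|\vartheta|\le C',\qquad|\ln(P_{N+1}/P_N)+\vartheta|\le C'e^{-\gamma'N}.
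$$
*The radius, $C'$ and $\gamma'$ depend only on the constants in the hypotheses.*

*Proof.* In this proof $\gamma$ is the constant of (S10). Put $r_N=P_{N+1}/P_N$ and $\Delta_N=P_{N+2}P_N-P_{N+1}^2$, so that
$$
r_{N+1}-r_N=\frac{\Delta_N}{P_NP_{N+1}}.\tag{S12}
$$
At $z=0$, the hypotheses show that $r_N$ converges exponentially fast to some $\lambda\ge e^{-C}$. Hence $P_N(0)\asymp\lambda^N$. For any fixed $N_0$, Cauchy's estimate makes $P_N(z)/P_N(0)$ as close to $1$ as we wish, for all $N\le N_0+1$, on a sufficiently small disc.

First take $z$ real in this disc. Suppose that $|\ln(r_n/\lambda)|\le\gamma/8$ for $N_0\le n\le N$. Then (S10) and (S12) give $|r_{N+1}-r_N|\le CNe^{-\gamma N}$, with $C$ independent of $N_0$. Choose $N_0$ large, and then the disc small. Summing these increments shows by induction that the supposition holds for all $N\ge N_0$. Thus
$$
|\Delta_N(z)|\le C\lambda^{2N}e^{-\gamma N/2}
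$$
on a fixed real interval about $0$.

On the unit disc, $|\Delta_N|\le e^{CN}$. Apply the two-constants theorem in the two half-discs that have this interval as diameter. The harmonic measure of the diameter tends to $1$ as $z\to0$. Therefore
$$
|\Delta_N(z)|\le C\lambda^{2N}e^{-\gamma N/3}
$$
on a fixed complex disc.

Now repeat the induction for complex $z$, with a new $N_0$. Under the same supposition, (S12) gives
$$
|r_{N+1}-r_N|\le Ce^{-\gamma N/3+\gamma N/4}=Ce^{-\gamma N/12},
$$
again with $C$ independent of $N_0$. The induction closes for large $N_0$ and a small disc, and all the assertions follow. ∎

Apply Lemma 7 to $P_N(d_0+\delta z)$, with $d_0$ in the interior of $J$ and $\delta$ small. The upper bound is Lemma 4, and (S10) is Lemma 6. The lower bounds follow from Slepian's inequality $P_{N+1}\ge P_NP_1$, which holds because $c_{d_0}>0$. For real $z$, the limit $\vartheta(z)$ equals $\theta(d_0+\delta z)$. Since $J$ is arbitrary, this proves (I).

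## 5) Moments of the persistent field and the formula (2)

Now let $Y=Y_2$. Define
$$
M^I(z_1,\dots,z_m)=\mathbb E_I\prod_jY(z_j),\qquad W^I(z_1,\dots,z_m)=\mathbb E_I\,{:}\prod_jY(z_j){:}\,,
$$
where the colons denote Wick ordering for the unconditioned law. For even $m$, these are related by (3).

**Lemma 8.** *For each $m\geq1$, uniformly in $I$ and in the real arguments,*
$$
|M^I|\le C,\qquad|W^I(z_1,\dots,z_m)|\le Ce^{-\operatorname{dist}(z_1,I)/2}.\tag{S13}
$$
*For even $m$ and distinct arguments, $M^I\to M$ as the endpoints of $I$ tend to $-\infty$ and $+\infty$.*

*Proof. A closed equation.* Identity (9) follows from
$$
c(s-s')-c(s-t)c(s'-t)=b(s-t)\,b(s'-t)\,c(s-s').
$$
Let $I=[\alpha,\beta]$ and $z=(z_1,\dots,z_{m-1})$, and let $z^{(j)}$ be $z$ with $z_j$ omitted. Put $B(t)=\prod_jb(t-z_j)$. Put also $p=c/2\pi$, which is a probability density. We claim that
$$
\begin{aligned}
M^I(s,z)={}&\sum_jc(s-z_j)M^I(z^{(j)})+\int_Ip(s-t)B(t)^2M^I(t,z)\,dt\\
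&+\frac{(-1)^{m-1}B(\alpha)c(s-\alpha)+B(\beta)c(s-\beta)}{\sqrt{2\pi}}\,M^I(z).
\end{aligned}\tag{S14}
$$

First impose positivity only on a grid $\alpha=t_1<\dots<t_n=\beta$, and integrate $Y(s)$ by parts. Differentiating the monomial gives the first term of (S14). By (9), differentiating the indicator gives, before normalisation,
$$
\frac1{\sqrt{2\pi}}\,\mathbb E\sum_ic(s-t_i)\prod_j\big[b(z_j-t_i)Y(z_j)\big]\;\mathbf 1\{(t_l-t_i)Y(t_l)>0\text{ for all }l\ne i\}.
$$
At most two indicators in this sum are nonzero, so dominated convergence applies as the mesh tends to zero. Almost surely the zeros of $Y$ are simple and avoid the grids. Only three kinds of path contribute in the limit:

- A path positive on $I$ contributes at $t_i=\alpha$.
- A path negative on $I$ contributes at $t_i=\beta$.
- A path whose only zero in $I$ is an upcrossing at $t$ contributes at both grid neighbours of $t$.

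The first two cases give the boundary terms of (S14), using $Y\mapsto-Y$ in the second.

For the third case we use the weighted Kac–Rice formula [16]. It inserts the factor $|Y'(t)|/\sqrt{2\pi}$, conditions on $Y(t)=0$, and integrates over $t$. It applies here because the condition $Y/b(\cdot-t)>0$ on $I$ is open among $C^1$ paths vanishing at $t$.

By (9), the conditioned process is $b(\cdot-t)\tilde Y$, with $\tilde Y$ a copy of $Y$. Its slope at $t$ is $\tilde Y(t)/2$, and the sign condition becomes $\tilde Y>0$ on $I$. The factors $2$ and $1/2$ cancel, which gives the integral in (S14).

*Uniform bounds.* For $m=1$, Eq. (S14) reads
$$
M^I(s)=\int_Ip(s-t)M^I(t)\,dt+\frac{c(s-\alpha)+c(s-\beta)}{\sqrt{2\pi}}.
$$
For $s\in I$, the last term is at most $\sqrt{2\pi}\int_{I^c}p(s-t)dt$. Evaluating at a maximum point in $I$ gives $0\le M^I\le\sqrt{2\pi}$ on $I$. The equation then bounds $M^I(s)$ for all $s$.

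By the Brascamp–Lieb inequality [20], conditioning a Gaussian law on a convex set does not increase the centred absolute moments of a linear functional. This proves the first bound in (S13).

For the second bound, expand ${:}\prod_jY(z_j){:}$ into monomials and apply (S14) to each. Wick ordering with $Y(s)$ removes exactly the first term on the right. The remaining terms are $O(e^{-\operatorname{dist}(s,I)/2})$.

*Solution on the line.* Let $m$ be even and the $z_j$ distinct. We show that (2) satisfies
$$
M(s,z)=\sum_jc(s-z_j)M(z^{(j)})+\int_{\mathbb R}p(s-t)B(t)^2M(t,z)\,dt.\tag{S15}
$$
We have
$$
h(t\pm i\pi)=h(t)\mp\frac{i\pi}{\sinh^2t},\qquad c(t\pm i\pi)=\mp\frac i{\sinh(t/2)}.\tag{S16}
$$
Hence $h+\frac\pi2c'$ is bounded and holomorphic on $|\operatorname{Im}t|\le\pi$, and its two boundary values have mean $h$. The Poisson formula for this strip gives $h+\frac\pi2c'=p*h$. With $L=4h/\pi$, this reads
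$$
L-p*L=bc.\tag{S17}
$$

Put $B_j=\prod_{i\ne j}b(z_j-z_i)$. Expanding the Pfaffian along its first row gives
$$
g(s):=B(s)M(s,z)=\sum_jL(s-z_j)\,\frac{M(z^{(j)})}{B_j}.
$$
Let $\mathcal V$ be the span of the functions $c(s-z_j)$. The following two functions of $s$ belong to $\mathcal V$:
$$
c(s-t)-B(s)c(s-t)B(t),\qquad B(s)c(s-z_j)-\frac{(bc)(s-z_j)}{B_j}.
$$
For the first, iterating (9) shows that $B(s)c(s-t)B(t)$ is the covariance conditioned on all the $Y(z_j)$. The second is $2\pi i$-antiperiodic and decays at infinity. It has only simple poles, at $z_i+i\pi$ modulo $2\pi i$, because $b(t+i\pi)=1/b(t)$. Subtracting these poles and applying Liouville's theorem shows that it lies in $\mathcal V$.

These two facts and (S17) show that $B(s)$ times the difference of the two sides of (S15) lies in $\mathcal V$. This product vanishes at every $z_j$, and the matrix $c(z_i-z_j)$ is nonsingular. It is therefore zero, which proves (S15).

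*Convergence.* We use induction on even $m$. Along a sequence of intervals exhausting $\mathbb R$, put
$$
f(s)=\limsup|M^I(s,z)-M(s,z)|.
$$
This function is bounded. By (S13)–(S15) and Fatou's lemma, $f\le p*(B^2f)$. Iteration gives
$$
f(s)\le\|f\|_\infty\,\mathbb E\prod_{i=1}^nB(s+X_i)^2,
$$
where $X$ is the random walk with step density $p$. This walk is recurrent, while $B^2\le1$ everywhere and $B^2\le1/2$ near $z_1$. Letting $n\to\infty$ gives $f=0$. ∎

## 6) Derivation of the formula (6)

*Decay of the connected functions.* Define $U_n^I$ by (4), with $W^I$ in place of $W$. For real arguments,
$$
|U_n^I(x,\tau)|\le C\exp\Big(-\gamma\max_j|x_j-x_1|-\gamma\operatorname{dist}(x_1,I)+\tfrac18\sum_j|\tau_j|\Big).\tag{S18}
$$
To see this, put $\bar\tau=\sum|\tau_j|$. If $\max|x_j-x_1|>\bar\tau$, the pairs split into two groups separated by a gap of length at least $(\max|x_j-x_1|-\bar\tau)/n$. By Lemmas 5 and 8 and the decay of $c$, each $W^I$ factorises across this gap, up to an error exponentially small in its length. The connected sum (4) vanishes under exact factorisation, so $U_n^I$ is exponentially small in the gap.

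In addition, (S13) bounds $|U_n^I|$ both by $C$ and by $Ce^{-(\operatorname{dist}(x_1,I)-\bar\tau)/2}$. A weighted geometric mean of the three bounds gives (S18). By Lemma 8 and continuity, $U_n$ satisfies (S18) without the distance term.

*Complex arguments.* The only possible poles of $M$ and $W$ lie on the hyperplanes $z_i-z_j\in i\pi\mathbb Z$. Those with $z_i=z_j$ are removable, by antisymmetry of the Pfaffian.

Consider a generic point of the hyperplane $z_2-z_1=\pm i\pi$. There $b(z_l-z_1)b(z_l-z_2)=1$ for $l>2$. By (S16), $M(z_1,z_2)$ and $c(z_2-z_1)$ have the same simple pole. Hence
$$
M(z_1,\dots,z_{2n})-c(z_1-z_2)M(z_3,\dots,z_{2n})
$$
is regular at that point, and grouping the terms of (3) shows that $W$ is too. Thus $W$ is holomorphic when all $|\operatorname{Im}z_j|<\pi$.

It is also bounded on every smaller closed polystrip. Indeed, each term of (3) is bounded when all differences $z_i-z_j$ stay a fixed distance from $i\pi\mathbb Z$. At any other point $z$, apply the maximum principle to $\zeta\mapsto W(z+\zeta(1,2,\dots,2n))$. The number of nearby exceptional values of $\zeta$ is bounded in terms of $n$, so some small circle stays a fixed distance from all of them.

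Now take real $x,\tau$ with $x_1=0$, and $y\in[0,3\pi/2]^n$. Apply the three-lines theorem on $0\le\operatorname{Im}\zeta\le5/4$ to
$$
U_n(x,\tau+\zeta y)\Big/\prod_j\cosh\frac{\tau_j+\zeta y_j}8.
$$
At $\zeta=i$ this gives
$$
|U_n(x,\tau+iy)|\le C\exp\Big(-\gamma\max_j|x_j|+\tfrac18\sum_j|\tau_j|\Big).\tag{S19}
$$
For $|\varepsilon|\le1/2$ and $|\operatorname{Im}\tau|\le\pi/2$, we have $|u_\varepsilon(\tau)|\le C|\varepsilon|e^{-|\tau|/4}$. So $\mathcal I_n[u_\varepsilon]$ and its Taylor coefficients are absolutely convergent integrals.

*A regularised family.* For $K\ge2$, define $u_{\varepsilon,K}$ by
$$
\hat u_{\varepsilon,K}=e^{-k^2/K^2}(S_{2+\varepsilon}-S_2).
$$
Let $P_N(\varepsilon,K)$ correspond to the covariance $c+u_{\varepsilon,K}$. By (S1), the function $q=\hat u_{\varepsilon,K}/S_2$ satisfies
$$
|q(k)|\le Ce^{-(\operatorname{Re}k)^2/K^2}\big((2+|k|)^{C|\varepsilon|}-1\big)\qquad(|\operatorname{Im}k|\le\eta).
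$$
This is at most $1/50$ when $|\varepsilon|\le\delta/\ln K$, for a small $\delta$ independent of $K$. These kernels are therefore tame, and Lemma 6 applies to them for real $\varepsilon$. Lemma 7 provides a holomorphic exponent $\vartheta_K(\varepsilon)$ on $|\varepsilon|<\delta'/\ln K$, with all constants uniform in $K$.

For real $\varepsilon$, construct the regularised process and $Y_{2+\varepsilon}$ from the same white noise. Their difference has spectral density at most $(1-e^{-k^2/K^2})|S_{2+\varepsilon}-S_2|$. By Sobolev's inequality, its supremum on $[0,N]$ has second moment at most $CNK^{-2}$. Using (S11) with $a=K^{-2/3}$, we obtain
$$
|P_N(\varepsilon,K)-P_N(2+\varepsilon)|\le CNK^{-2/3}.
$$
Lemma 7, applied to both families, now gives
$$
|\vartheta_K(\varepsilon)-\theta(2+\varepsilon)|\le Ce^{-\gamma N}+e^{CN}K^{-2/3}.
$$
Taking $N$ to be a small multiple of $\ln K$ makes this $O(K^{-\gamma})$ on the real diameter of the disc. For large $K$, both functions are uniformly bounded on the disc. By the two-constants theorem and Cauchy's estimate, their $n$th Taylor coefficients differ by $O((\ln K)^nK^{-\gamma})$. Thus
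$$
\theta_n=\lim_{K\to\infty}[\varepsilon^n]\,\vartheta_K(\varepsilon).\tag{S20}
$$

*Expansion at fixed $K$.* The function $u_{\varepsilon,K}$ is entire, being a convolution with a Gaussian. Put
$$
w(\tau)=\frac{2u_{\varepsilon,K}(\tau)+u_{\varepsilon,K}(\tau+2\pi i)+u_{\varepsilon,K}(\tau-2\pi i)}{16\pi^2}.
$$
Then $|w(\tau)|\le C_K|\varepsilon|e^{-|\tau|/4}$. Since $S_2^{-2}=(2+e^{2\pi k}+e^{-2\pi k})/16\pi^2$, we have $c*w*c=u_{\varepsilon,K}$.

Let $w_R$ be the kernel $w(s-t)$ restricted to $[-R,R]^2$, and put
$$
Q_R=\frac12\iint w_R(s,t)Y(s)Y(t)\,ds\,dt.
$$
For small real $\varepsilon$, the Gaussian law with covariance operator $c+c\,w_R\,c$ has the $L^2$ density $\sum_r{:}Q_R^r{:}/r!$ with respect to the law of $Y$. This is checked by pairing the series with Wick exponentials.

These covariances are tame on a complex disc of $\varepsilon$ that does not depend on $R$. As $R\to\infty$ they converge, with their derivatives, to $c+u_{\varepsilon,K}$. By Section 1, the Taylor coefficients of their persistence probabilities converge. By (S13), so do the integrals of $W^I$. With $I=[0,N]$, taking logarithms gives the identity of formal power series in $\varepsilon$
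$$
\ln\frac{P_N(\varepsilon,K)}{P_N(2)}=\sum_{r\ge1}\frac1{r!}\int_{\mathbb R^{2r}}U_r^I(x,\tau)\prod_j\frac{w(\tau_j)}2\,dx\,d\tau.
$$

Divide by $N$ and let $N\to\infty$. The left side converges uniformly near $\varepsilon=0$, by Lemma 7. On the right, use $x_1/N$, $x_j-x_1$ and $\tau$ as variables. Lemma 8 and the bound (S18) allow dominated convergence. Coefficient by coefficient, and with $x_1=0$,
$$
\theta(2)-\vartheta_K(\varepsilon)=\sum_{r\ge1}\frac1{r!}\int_{\mathbb R^{2r-1}}U_r(x,\tau)\prod_j\frac{w(\tau_j)}2\,dx_2\cdots dx_r\,d\tau.\tag{S21}
$$

*Removing the regularisation.* The function $u_{\varepsilon,K}$ is even, and $U_r$ is even in each $\tau_j$. We may therefore replace $w(\tau_j)/2$ by
$$
\frac{u_{\varepsilon,K}(\tau_j)+u_{\varepsilon,K}(\tau_j-2\pi i)}{16\pi^2}.
$$
In the second term, move the contour to $\mathbb R+3\pi i/2$, as (S19) allows. The $r$th integral in (S21) becomes $\mathcal I_r[u_{\varepsilon,K}]$.

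On the lines $\operatorname{Im}\tau=0$ and $\operatorname{Im}\tau=-\pi/2$, the functions $u_{\varepsilon,K}$ converge to $u_\varepsilon$ as $K\to\infty$. They are bounded there by $Ce^{-|\tau|/4}$, uniformly in $K$ and in $|\varepsilon|\le1/2$. Dominated convergence, with (S19) and (S20), proves (II).

## 7) Derivation of the formula (7)

Write $M(\tau)=\frac4\pi h(\tau)\coth(\tau/2)$, so that $U_1=M-c$. Then
$$
U_1(\tau+2\pi i)=M(\tau)+c(\tau)-8i\,\frac{\coth(\tau/2)}{\sinh^2\tau},\qquad\frac{\coth(\tau/2)}{\sinh^2\tau}=\frac2{\tau^3}-\frac1{2\tau}+O(\tau).
$$
For even $u$, the term containing $\sinh^{-2}\tau$ gives an odd integrand. Its integral along $\mathbb R-i\pi/2$ is $\pi i$ times its residue at $0$. Hence
$$
\mathcal I_1[u]=\frac1{8\pi^2}\Big(\int_{\mathbb R}uM\,d\tau+4\pi u''(0)-2\pi u(0)\Big).
$$
Take $u=-\frac12c(\tau)\ln\cosh(\tau/2)$, for which $u(0)=0$ and $u''(0)=-1/8$. Equation (6) becomes
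$$
\theta_1=\frac1{16\pi}+\frac{\mathcal J}{2\pi^3},\qquad\mathcal J=\int_0^\infty\frac{\ln\cosh(\tau/2)}{\sinh(\tau/2)}\,h(\tau)\,d\tau.\tag{S22}
$$

Put $\tau=2x$, and abbreviate $\mathsf s=\sinh x$ and $\mathsf c=\cosh x$. Then
$$
\mathcal J=\int_0^\infty\Big(\frac{\mathsf c}{\mathsf s^2}+\frac1{\mathsf c}-\frac x{\mathsf s^3\mathsf c^2}\Big)\ln\mathsf c\;dx,\qquad\frac1{\mathsf s^3\mathsf c^2}=-\Big(\frac{\mathsf c}{2\mathsf s^2}+\frac1{\mathsf c}\Big)'-\frac3{2\mathsf s}.
$$
An integration by parts gives
$$
\mathcal J=\int_0^\infty\Big(\frac{\mathsf c\ln\mathsf c}{2\mathsf s^2}-\frac x{2\mathsf s}-\frac{x\,\mathsf s}{\mathsf c^2}\Big)dx+\frac32f(0)=\frac\pi4-\frac{\pi^2}8-\frac\pi2+\frac32f(0),
$$
where
$$
f(\alpha)=\frac12\int_0^\infty\frac{x\ln(1+\mathsf s^2\cos^2\alpha)}{\mathsf s}\,dx.
$$
Differentiating $f$ and integrating by parts, we find
$$
-f'(\alpha)=\int_0^\infty\arctan\frac{\tan\alpha}{\mathsf c}\,dx=\frac\pi2\operatorname{arsinh}(\tan\alpha).
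$$
The last equality follows by differentiating with respect to $\tan\alpha$. Since $f(\pi/2)=0$,
$$
f(0)=\frac\pi2\int_0^\infty\frac{x\,dx}{\cosh x}=\pi G.
$$
Thus $\mathcal J=\frac32\pi G-\frac\pi4-\frac{\pi^2}8$, and (S22) gives $\theta_1=(6G-1)/(8\pi^2)$. This proves (III).
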